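# A short proof of the sure screening property of conditional marginal empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Hu and Lin (2017) states that screening by conditional marginal empirical likelihood ratios retains every active predictor, except with exponentially small probability. We give a short proof with the same threshold and exponent, over the whole range of parameters. Pinsker's inequality replaces the Lagrange multiplier analysis, one Chernoff bound replaces the imported large deviation theory, and one scalar normal equation controls the estimated centering. The original hypothesis on the size of the conditioning variables is not needed. When the exponent takes its largest possible value, our constant depends on two more quantities than was originally claimed, and an example shows that this correction is necessary.

**Keywords** Empirical likelihood · Sure screening · Pinsker's inequality · Linearity condition

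## 1 Introduction

A screening procedure discards most of a very large set of predictors before a model is fitted. It has the sure screening property if, with high probability, no active predictor is lost (Fan and Lv 2008). Barut et al. (2012) showed how to exploit predictors known in advance to matter. Chang et al. (2013a, 2016) ranked predictors by marginal empirical likelihood ratios. Hu and Lin (2017) combined the two ideas in a procedure called CMELR-CSIS, and their Theorem 3 is its sure screening property.

The only proof of that theorem known to us is the original one, which adapts Chang et al. (2013a, b). It passes to the dual problem, expands the logarithm at a random multiplier, and tunes several auxiliary parameters. It then invokes a two-regime large deviation lemma of Chang et al. (2013b), whose analysis draws on Saulis and Statulevičius (1991). The error from the estimated centering is dropped on the strength of an $O_p$ bound. That step needs repair, because an $O_p$ bound does not give an exponentially small exceptional probability.

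In this paper we keep the plan of Chang et al. (2013a), which is to show that the estimating functions have a large mean and a small maximum. We carry it out with three elementary lemmas, each proved in a few lines. The first is Eaton's (1986) observation that the linearity condition forces elliptical symmetry. The second bounds the likelihood ratio by Pinsker's inequality, as is customary in bandit theory (Garivier et al. 2022). The third is a truncated Chernoff bound in the manner of Nagaev (1979) and Bakhshizadeh et al. (2020). These ideas are not new. Our contribution is the short and complete proof obtained by combining them. It quotes only Pinsker's inequality and the covering number of a sphere.

Section 2 recalls the procedure and Sect. 3 states the results. Section 4 gives two examples concerning the hypotheses, and Sect. 5 is a brief discussion. The proofs are in Sect. 6 and do not use Sect. 4.

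## 2 Conditional marginal empirical likelihood

### 2.1 Centralized variables

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)^{\mathrm T}$, $\mathbb EX_j=0$ and $\mathbb EX_j^2=1$. The dimension $p$ and the law of $(X,Y)$ may depend on $n$. A subscript $i$ marks the $i$th observation. For a function $\xi$ of $(X,Y)$, write
$$\|\xi\|=(\mathbb E\xi^2)^{1/2},\qquad \mathbb P_n\xi=\frac1n\sum_{i=1}^n\xi_i,\qquad \Delta(\xi)=|\mathbb P_n\xi-\mathbb E\xi|.$$

Let $\mathcal C$ be the conditioning set, of fixed size $s_{\mathcal C}$, and let $\mathcal D$ be its complement. Let $\mathcal A$ be the active set of a linear or generalized linear model, and put $s_{\mathcal{DA}}=|\mathcal D\cap\mathcal A|$. The form of the model plays no further role. The centralized variables are
$$Z_j=X_j-\mathbb E(X_j\mid X_{\mathcal C}),\qquad j\in\mathcal D.$$
Everything below applies equally with a fixed linear image $\beta_{\mathcal C}^{\mathrm T}X_{\mathcal C}$ in place of $X_{\mathcal C}$.

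Hu and Lin define and analyze their estimator under the following linearity condition; see their equation (4) and their Sect. 2.3.

**Condition LC** For every vector or matrix $\beta$, $\mathbb E(X\mid X^{\mathrm T}\beta)$ is the linear least squares projection of $X$ on $X^{\mathrm T}\beta$.

### 2.2 CSIS by CMELR

For $g\in\mathbb R^n$, the empirical likelihood ratio at zero (Owen 2001) is
$$\ell(g)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ig_i=0\Big\},$$
with $\inf\emptyset=\infty$. Let $\widehat Z_{1j},\dots,\widehat Z_{nj}$ be the residuals from the sample least squares regression of $X_j$ on $X_{\mathcal C}$. This is Hu and Lin's estimator in both their nonsingular and singular cases. Set
$$\widehat g_{ij}=\widehat Z_{ij}Y_i,\qquad \widehat l_j(0)=\ell(\widehat g_{1j},\dots,\widehat g_{nj}),\qquad \widehat{\mathcal D\cap\mathcal A}_{\gamma_n}=\{j\in\mathcal D:\widehat l_j(0)\ge\gamma_n\}.$$
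We allow the regression to be run with or without an intercept. Since $\ell$ is scale invariant, this also covers predictors standardized within the sample.

## 3 Sure screening properties

The next two conditions are those of Hu and Lin.

**Condition 1** For some $c_1>0$ and $\kappa\in[0,\frac12)$, we have $|\mathbb E(Z_jY)|\ge c_1n^{-\kappa}$ for all $j\in\mathcal D\cap\mathcal A$.

**Condition 2** For some $K_1,K_2,\gamma_1,\gamma_2>0$, all $j\in\mathcal D$ and all $u>0$,
$$\mathbb P\{|Z_j|>u\}\le K_1e^{-K_2u^{\gamma_1}},\qquad \mathbb P\{|Y|>u\}\le K_1e^{-K_2u^{\gamma_2}}.$$

The first lemma transfers the tail bound from $Z_j$ to the conditioning variables.

**Lemma 1** *Under Condition LC, the law of $|U|$ is the same for all linear forms $U=a^{\mathrm T}X$ of unit variance.*

The second lemma disposes of the optimization over the weights.

**Lemma 2** *If $g\in\mathbb R^n$ is nonzero and has average $\bar g$, then $\ell(g)\ge n\bar g^2/\max_ig_i^2$.*

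The third lemma controls every sample mean that occurs in the proof.

**Lemma 3** *Let $0<\alpha\le1$ and $v=\mathbb E(\xi^2e^{|\xi|^\alpha})<\infty$. For every $x\ge1$,*
$$\mathbb P\Big\{\Delta(\xi)>2\sqrt{vx/n}+x^{1/\alpha}/n\Big\}\le(2+nv)e^{-x}.$$

To state the theorem, put
$$\gamma=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad r=(1-2\kappa)\wedge\frac{(1-2\kappa-2\tau)\gamma}{2},\qquad B=\sup_n(\mathbb EX_1^4)^{1/2}\ge1.$$

**Theorem 1** *Assume Conditions LC, 1 and 2. There is a constant $c>0$, depending only on $K_1,K_2,\gamma_1,\gamma_2$, such that for every $\tau\in(0,\frac12-\kappa)$, for $\gamma_n=c_1^2n^{2\tau}$ and for all large $n$,*
$$\mathbb P\big\{\mathcal D\cap\mathcal A\subset\widehat{\mathcal D\cap\mathcal A}_{\gamma_n}\big\}\ge1-s_{\mathcal{DA}}\exp(-Cn^r).$$
*Here $C=c$ if $r<1-2\kappa$, and $C=c\,(1\wedge c_1^2/B)$ if $r=1-2\kappa$.*

The following remarks compare this with Theorem 3 of Hu and Lin.

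*Remark 1* The exponents agree. With $\delta=\max\{2/\gamma-1,0\}$, Hu and Lin replace the first term in the minimum defining $r$ by $(1-\kappa)/(1+\delta)$ when $(1-2\kappa)(1+2\delta)\ge1$. If $\gamma\le2$, both versions of the first term exceed the second term. If $\gamma>2$, the replacement occurs only for $\kappa=0$, when both versions equal $1$.

*Remark 2* We do not need their hypothesis that $\max_i|X_{ik}Y_i|=O_p(n^\omega)$ for $k\in\mathcal C$, with $\omega<\frac12-\kappa$. The restriction to large $n$ also appears in their proof. It is unavoidable, since all residuals can vanish when $n\le s_{\mathcal C}$.

*Remark 3* Hu and Lin state that $C$ depends only on $K_1,K_2,\gamma_1,\gamma_2$. Theorem 1 gives exactly this when $r<1-2\kappa$, and so whenever $\gamma\le2$. When $r=1-2\kappa$ that claim is false: Example 1 shows that $C$ must depend on both $c_1$ and the law of $X_1$. By Lemma 1 and Condition 2, $B$ is automatically finite if the law of $X_1$ does not vary with $n$. If $B=\infty$, the first case still gives every exponent below $1-2\kappa$, because increasing $\tau$ only shrinks the selected set.

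## 4 Examples

In both examples $p=2$, $\mathcal C=\{1\}$ and $\mathcal D\cap\mathcal A=\{2\}$. We drop the index $j=2$, and write $\bar g$ for the average of the $\widehat g_i$ and $E=\{\widehat l(0)<\gamma_n\}$ for the event that $X_2$ is missed.

*Example 1* This example justifies Remark 3 by a standard change of measure. Take $\kappa=\tau=1/8$ and $\gamma_1=\gamma_2=8$, so that $r=1-2\kappa=3/4$. Fix $\rho\ge3$. Let $R=\rho$ with probability $1/(\rho^2-1)$ and $R=1$ otherwise, and let $\Theta$ be an independent uniform angle. Put
$$(W,V)=R(\cos\Theta,\sin\Theta),\quad \sigma=\frac{(\log\rho)^{1/8}}{\rho},\quad X_1=W,\quad X_2=\sqrt{1-\sigma^2}\,W+\sigma V.$$
Then $X$ is standardized and elliptical, so LC holds and $Z=\sigma V$. Let $Y=\pm1$ follow the logistic model $\mathbb E(Y\mid X)=\tanh(W+tV)$. At $t=0$, the function $t\mapsto\mathbb E(ZY)$ vanishes and has positive derivative. We can therefore choose $t=t_n\to0$ with $\mathbb E(ZY)=m:=c_1n^{-\kappa}$.

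We have $|Z|\le\sigma\rho$ and $\mathbb P\{|Z|>1\}\le1/\rho=e^{-(\sigma\rho)^8}$. So Condition 2 holds with $K_1=e$ and $K_2=1$, for every $\rho$. All variables are bounded, so the $O_p$ hypothesis in Remark 2 holds too.

Let $a=\mathbb E(W\tanh W)$ and $\psi=Z(Y-aW)$, and let $v_0>0$ be the value of $\mathbb E\psi^2$ at $t=0$. For small $h$, let $Q_h$ have density $1-h(\psi-m)$ with respect to the law $P$ of $(X,Y)$. Let $F(h)$ be the mean, under $Q_h$, of $Y$ times the $Q_h$-least squares residual of $Z$ on $W$. The slope of this regression is $\mathbb E_{Q_h}(ZW)+O(h^2)=O(h)$, and any intercept is $O(h)$. As $h,t\to0$, we also have $\mathbb E_{Q_h}(WY)\to a$ and $\mathbb E_{Q_h}Y\to0$. Hence
$$F(h)=\mathbb E_{Q_h}\psi+o(h)=m-hv_0+o(h).$$
So $F$ has a zero $h\sim m/v_0$. Let $Q$ be the corresponding law. Its Kullback–Leibler divergence satisfies $\mathrm{KL}(Q,P)\le h^2\operatorname{var}\psi\sim m^2/v_0$.

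Under $Q$, the delta method gives $\bar g=O_p(n^{-1/2})$. Also $\max_i|\widehat g_i|=O_p(1)$, and the sample variance $\widehat v$ of the $\widehat g_i$ tends to $\sigma^2$. With probability tending to one, the weights $w_i=\{1-\bar g(\widehat g_i-\bar g)/\widehat v\}/n$ are feasible. Since $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$, they give $\widehat l(0)\le2n\bar g^2/\widehat v=O_p(1)$. Thus $Q^n(E)\to1$. The data processing inequality $Q^n(E)\log\{1/P^n(E)\}\le n\,\mathrm{KL}(Q,P)+\log2$ now yields
$$P^n(E)\ge\exp\{-(1+o(1))\,c_1^2n^r/v_0\}.$$

Any valid constant therefore satisfies $C\le c_1^2/v_0$, which tends to zero as $c_1\to0$. It also tends to zero as $\rho\to\infty$. Indeed, $\sqrt{v_0}\ge a\|ZW\|-1$, where $a\ge\frac12\mathbb E\{\cos\Theta\tanh(\cos\Theta)\}>0$ and $\|ZW\|^2=\sigma^2\mathbb ER^4/8\ge(\log\rho)^{1/4}/8$.

*Example 2* The original proof uses LC only to make $\mathbb E(X_j\mid X_{\mathcal C})$ linear. This is not enough, even with the $O_p$ hypothesis, which explains the role of Lemma 1.

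Let $X_1$ be a standardized $t_5$ variable, and let $X_2=Y$ be an independent random sign. Then $\mathbb E(X_2\mid X_1)=0$ and $\max_i|X_{i1}Y_i|=O_p(n^{1/5})$. Conditions 1 and 2 hold with $c_1=1$, $\kappa=0$ and $\gamma_1=\gamma_2=20$. Take $\tau=2/5$, so that $r=1$.

With $k=\lceil\sqrt n\rceil$, consider the event on which

- $Y_1=\dots=Y_k=1$;
- $X_{11}/\sqrt k,\ X_{21},\dots,X_{k1}$ all lie in $[n,2n]$;
- $\sum_{i>k}X_{i1}^2\le4n$ and $|\sum_{i>k}Y_i|\le2\sqrt n$.

Its probability is at least $\exp\{-O(\sqrt n\log n)\}$. On this event the fitted slope is positive and of order $1/n$, and any intercept is $o(1)$. So $\widehat g_1$ is negative and of order $n^{1/4}$, while $\bar g=\mathbb P_n\widehat Z^2\in[0,1]$. Mix the uniform weights with a mass $\epsilon=\bar g/(\bar g-\widehat g_1)=O(n^{-1/4})$ at the first observation. The resulting weights are feasible, so
$$\widehat l(0)\le-2n\log(1-\epsilon)=O(n^{3/4})=o(\gamma_n).$$
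Hence no bound $\mathbb P(E)\le e^{-Cn}$ can hold for all large $n$.

## 5 Discussion

Empirical likelihood enters the proof only through Lemma 2. The same argument therefore applies to any statistic bounded below by a constant multiple of $n\bar g^2/\max_i g_i^2$. The size of the conditioning set enters only through a union bound, so the proof also allows $s_{\mathcal C}=o(n^r)$. We have not treated the separate bound on the number of selected variables in Theorem 4 of Hu and Lin.

## 6 Proofs

*Proof of Lemma 1* Let $U$ and $U^*$ be linear forms of unit variance, with $U^*\ne\pm U$. Both lie on a circle $U_\theta=U\cos\theta+V\sin\theta$, where $V$ is a linear form of unit variance uncorrelated with $U$. The derivative $U_\theta'$ is uncorrelated with $U_\theta$, so LC gives $\mathbb E(U_\theta'\mid U_\theta)=0$. Hence
$$\frac{d}{d\theta}\,\mathbb Ee^{\mathrm itU_\theta}=\mathrm it\,\mathbb E\big(U_\theta'e^{\mathrm itU_\theta}\big)=0$$
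for every real $t$, and the law of $U_\theta$ does not depend on $\theta$. □

*Proof of Lemma 2* Pinsker's inequality (Tsybakov 2009, Lemma 2.5) states that $2\sum u_i\log(u_i/w_i)\ge(\sum|u_i-w_i|)^2$ for probability vectors $u$ and $w$. Take $u_i=1/n$ and any feasible $w$. Then $\bar g=\sum(u_i-w_i)g_i$, so
$$-2\sum_i\log(nw_i)\ge n\Big(\sum_i|u_i-w_i|\Big)^2\ge\frac{n\bar g^2}{\max_ig_i^2}.\qquad\square$$

*Proof of Lemma 3* Put $M=x^{1/\alpha}$ and $\theta=x/(M+\sqrt{nvx})$. If $|\xi|\le M$, then $\theta|\xi|\le x|\xi|/M\le|\xi|^\alpha$. Since $e^y\le1+y+y^2e^{|y|}$ and $1+y+y^2>0$, we have, for every value of $\xi$,
$$e^{\theta\xi}I\{|\xi|\le M\}\le1+\theta\xi+\theta^2\xi^2e^{|\xi|^\alpha}.$$
The right side has mean at most $\exp(\theta\,\mathbb E\xi+\theta^2v)$. Independence and Markov's inequality give
$$\mathbb P\Big\{\sum_i(\xi_i-\mathbb E\xi)>n\theta v+x/\theta,\ \max_i|\xi_i|\le M\Big\}\le e^{-x},$$
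and $n\theta v+x/\theta\le2\sqrt{nvx}+M$. Apply this to $-\xi$ as well, and add $n\,\mathbb P\{|\xi|>M\}\le nve^{-x}$. □

*Proof of Theorem 1* Fix $j\in\mathcal D\cap\mathcal A$ and write
$$Z=Z_j,\qquad\sigma=\|Z\|\le1,\qquad m=c_1n^{-\kappa},\qquad L=n^{1/2-\kappa-\tau}.$$
Let $K\ge1$ be a bound for $\|Y\|$ supplied by Condition 2. Then $m\le|\mathbb E(ZY)|\le K\sigma$.

Let $\mathcal S$ be the sphere $\{\|S\|=\sigma\}$ in the linear span of $1$, $X_{\mathcal C}$ and $X_j$. By LC it contains $Z$. Let $\mathcal E$ be the event that, for all $S,T\in\mathcal S$,
$$\Delta(ST)\le\frac{\sigma m}{8K},\qquad\Delta(SY)\le\frac m{8K},\qquad\max_i|S_iY_i|\le\frac L4.\tag{1}$$

*Step 1: on $\mathcal E$, the index $j$ is selected.* Since $X_j-Z$ is linear in $X_{\mathcal C}$, regressing $Z$ instead of $X_j$ gives the same residuals. Write the function fitted to $Z$ as $bS$, where $b\ge0$ and $S\in\mathcal S$ lies in the span of $1$ and $X_{\mathcal C}$. Every function in that span is orthogonal to $Z$. Because (1) is uniform, it applies to this $S$. If $b>0$, the normal equation gives
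$$\tfrac78\sigma^2b\le b\,\mathbb P_nS^2=\mathbb P_n(ZS)\le\frac{\sigma m}{8K}.$$
Thus $b\le m/(7K\sigma)\le1$. Now $\widehat g_{ij}=Z_iY_i-bS_iY_i$, and (1) gives $|\mathbb P_n(SY)|\le2K\sigma$. Therefore
$$\Big|\frac1n\sum_i\widehat g_{ij}\Big|\ge m-\frac m8-\frac{2m}7\ge\frac m2,\qquad\max_i|\widehat g_{ij}|\le\frac L2.$$
Lemma 2 yields $\widehat l_j(0)\ge nm^2/L^2=\gamma_n$.

*Step 2: the probability of $\mathcal E$.* Take a $\sigma/2$-net $\mathcal N\subset\mathcal S$ with at most $5^{s_{\mathcal C}+2}$ points (Vershynin 2018, Corollary 4.2.13). Any linear functional $f$ satisfies $\sup_{\mathcal S}|f|\le\max_{\mathcal N}|f|+\frac12\sup_{\mathcal S}|f|$. So it suffices to verify (1) for $S,T\in\mathcal N$, with the right sides divided by $4$. Put $x=2Cn^r$. We show that each of these inequalities fails with probability $O(ne^{-x})$, uniformly in $j$, $S$ and $T$.

Each $S\in\mathcal S$ satisfies $|S|\le\sigma(1+|U|)$ for a linear form $U$ of unit variance. By Lemma 1, with $\preceq$ denoting stochastic order,
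$$|S|\preceq1+|Z|,\qquad|S|/\sigma\preceq1+|X_1|.\tag{2}$$
For large $u$, Condition 2 then gives
$$\mathbb P\{|SY|>u\}\le\mathbb P\{|S|>u^{\gamma/\gamma_1}\}+\mathbb P\{|Y|>u^{\gamma/\gamma_2}\}\le2K_1\exp(-2^{-\gamma_1}K_2u^\gamma).$$
Take $u=L/16$ and sum over $i$. Since $L^\gamma\ge n^r$ and $C\le c$, this settles the third inequality when $c$ is small enough.

The other two inequalities both read $\Delta(ST)/(\sigma m)\le1/(32K)$, with $S\in\mathcal N$ and $T\in\mathcal N\cup\{\sigma Y\}$. Set
$$\alpha=1\wedge\frac\gamma2,\qquad H=T^2e^{|ST|^\alpha},\qquad\nu=\sigma^{-2}\,\mathbb E(S^2H).$$
We have $|ST|^\alpha\le|S|^{2\alpha}+|T|^{2\alpha}$ and $2\alpha<\gamma_1\wedge\gamma_2$. By (2), each moment of $|S|$ and of $H$ is therefore bounded in terms of its order and the constants of Condition 2. Apply Lemma 3 to $\xi=ST$, for which $v=\sigma^2\nu=\mathbb E(S^2H)=O(1)$, and use $\sigma\ge m/K$. Outside an event of probability $O(ne^{-x})$,
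$$\frac{\Delta(ST)}{\sigma m}\le2\sqrt{\frac{\nu x}{nm^2}}+\frac{Kx^{1/\alpha}}{nm^2},\qquad\text{where }nm^2=c_1^2n^{1-2\kappa}.\tag{3}$$

If $r<1-2\kappa$, then also $r/\alpha<1-2\kappa$. Jensen's inequality for the probability density $S^2/\sigma^2$ gives $\nu^q\le\sigma^{-2}\mathbb E(S^2H^q)=O(n)$ for every fixed $q\ge1$. Taking $q$ large shows that the right side of (3) tends to zero.

If $r=1-2\kappa$, we may assume $B<\infty$. Then $\alpha=1$ and $x/(nm^2)\le2c/B$. The Cauchy–Schwarz inequality and (2) give $\nu\le4B\|H\|$. So the right side of (3) is at most $2\sqrt{8c\|H\|}+2Kc$, which is below $1/(32K)$ when $c$ is small enough.

Both requirements on $c$ involve only $K_1,K_2,\gamma_1,\gamma_2$. A union bound over the net now gives, for large $n$,
$$\mathbb P\{\widehat l_j(0)<\gamma_n\}\le\mathbb P(\mathcal E^c)=O\big(25^{s_{\mathcal C}}\,n\,e^{-2Cn^r}\big)\le e^{-Cn^r}.$$
Summing over $j\in\mathcal D\cap\mathcal A$ completes the proof. □
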